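# Quality-Aware Peer-to-Peer Data Sharing: PPAD-Completeness with Uniform Types and General Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Gao, Duan, and Huang model peer-to-peer crowdsensing as a market in which each user senses data, buys it, or stays out. They compute equilibria by best response iteration for one data quality, priced by a revenue share plus a posted price, and for many qualities with posted prices only. We show that these two results have no efficient common generalization unless PPAD ⊆ FP. Consider matching-quality sharing, with values and costs independent and uniform on $[0,1]$. For every fixed rational revenue sharing factor $\eta\in(0,1)$, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete. The same holds with posted prices only ($\eta=1$) once the top side of the square of types is tilted by any fixed rational slope in $(0,1/4]$. The result is tight in the sense that every constant accuracy is attainable in polynomial time. Hardness for $\eta=1$ on the untilted square remains open.

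## 1 Introduction

### 1.1 Background and Motivations

Peer-to-peer (P2P) crowdsensing keeps data on the devices that collect it, and pays their owners to share it. Jiang *et al.* [1] formulated the resulting incentives as the crowdsensing role selection (CSRS) game. A user is described by her value for quality and her cost of sensing it. She may sense one of $K$ quality grades, request one, or abstain. The sensors of a grade divide its revenue equally, so an equilibrium is a fixed point in the $K$ average sharing benefits.

For $K=1$, the authors of [1] treat a general pricing scheme, which combines a revenue share with a posted price. They obtain a unique equilibrium and a convergent iteration. For arbitrary $K$, they simplify the analysis by dropping the revenue share, and state that a damped best response iteration converges. Types are uniform on the unit square, and a footnote suggests that the procedure extends to other distributions. Later work on edge caching [2] again reduces the equilibrium to a single sharing benefit. Neither paper bounds the cost of equilibrium computation as $K$ grows.

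Several related equilibrium problems are PPAD-hard. They include multi-class Wardrop equilibria [3], [4], public goods on directed networks [5], first-price auctions with subjective priors [6], and fair and stable data exchange [7]. Those reductions place the hard instance in a network, in freely chosen cost or utility functions, or in the players' priors. The CSRS game offers none of these. Its population is fixed, its payoffs are affine in a two-dimensional type, and its menu is just three increasing sequences. We know of no earlier computational lower bound for it.

### 1.2 Solutions and Contributions

We ask two questions about how far the algorithms of [1] can be extended:

- Can general pricing and many qualities be handled together efficiently?
- With posted prices only, can one efficiently handle type distributions close to the uniform one?

At inverse-polynomial accuracy, both answers are negative unless PPAD ⊆ FP. All our results concern matching-quality sharing, in which a request is served by a sensor of the same grade.

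- *Hardness with Uniform Types:* For each fixed rational $\eta\in(0,1)$, there is a constant $a$ such that finding a $K^{-a}$-equilibrium is PPAD-complete (Theorem 2). The type distribution is exactly that of [1]. The transmission cost may be zero, and the cost of a grade may be convex in its value.
- *Hardness without Revenue Sharing:* The same theorem covers $\eta=1$ with types uniform on $\{0\le v\le1,\ 0\le c\le1-\alpha v\}$, for any fixed rational $\alpha\in(0,1/4]$. This distribution is at total variation distance $\alpha/2$ from that of [1].
- *Approximation Scheme:* With menu entries scaled to $[0,1]$, an $\varepsilon$-equilibrium can be found in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length (Theorem 1). The hard cases therefore have a polynomial-time approximation scheme, but no fully polynomial one unless PPAD ⊆ FP.

We do not prove hardness for $\eta=1$ on the exact square, which is the case treated in [1, Sec. 4].

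Our construction arranges the sensors in thin wedges with a common apex. A small group of requesters at the top of each wedge carries a signal to a higher grade and amplifies it. High grades return signals to low grades by taking away the tips of their wedges. Together, these two effects simulate any circuit.

We reduce from the Pure-Circuit problem of Deligkas *et al.* [8]. Subdividing wires to obtain a few monotone classes is an idea from graph layouts [9]. The approximation scheme guesses an aggregate and then assigns users, as is standard for anonymous games [10].

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 builds the hard market, Section 5 analyzes it, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

In this section, we recall the game of [1, Sec. 2] and define its approximate equilibria.

### 2.1 User Model and Data Quality

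Fix rationals $\eta\in(0,1]$ and $\alpha\in[0,1/4]$. A continuum of users has types $(v,c)$ distributed uniformly on
$$\Theta_\alpha=\{(v,c):0\le v\le1,\ 0\le c\le1-\alpha v\}.$$
The model of [1] has $\alpha=0$. We measure sets of users by area.

An instance consists of a rational transmission cost $s\in[0,1]$ and a *menu* of three strictly increasing rational sequences $(f_k)$, $(g_k)$, $(p_k)$ in $(0,1]$, indexed by the grades $k=1,\dots,K$. These are the value factor, cost factor, and posted price of each grade. In the notation of [1], they are $f(q_k)$, $g(q_k)$, and $p\,h(q_k)$, with unit data weight.

### 2.2 Pricing Scheme and Payoffs

A requester of grade $k$ pays $(1-\eta)(f_kv-s)+p_k$. Let $\Phi_k\ge0$ be the average sharing benefit of a sensor of grade $k$. The payoffs of a sensor, a requester, and an alien (who abstains) are
$$\pi(\mathrm S,k)=f_kv-g_kc+\Phi_k,\qquad \pi(\mathrm R,k)=\eta(f_kv-s)-p_k,\qquad \pi(\mathrm A)=0.\tag{1}$$
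We call the first two strategies "sensor $k$" and "requester $k$".

### 2.3 Game Formulation

A profile $x$ measurably assigns a mixed strategy to each type. Let $N_k(x)$ be the mass of sensors of grade $k$, and let $B_k(x)$ be the total payment by requesters of grade $k$.

**Definition 1 (Approximate Equilibrium).** A vector $\Phi\ge0$ is an *$\varepsilon$-equilibrium* if there is a profile $x$ in which every type uses only strategies within $\varepsilon$ of her best payoff, and
$$\sum_k|\Phi_kN_k(x)-B_k(x)|\le\varepsilon.\tag{2}$$

The $2K+1$ payoffs have distinct gradients in $(v,c)$, so almost every type has a unique best response to $\Phi$. We write $N_k(\Phi)$ and $B_k(\Phi)$ for the quantities under best responses, and put
$$\Lambda_k(\Phi)=\Phi_kN_k(\Phi)-B_k(\Phi).$$
Exact equilibria are the zeros of $\Lambda$, as in [1]. Any $\Phi\ge0$ with $\sum_k|\Lambda_k(\Phi)|\le\varepsilon$ is an $\varepsilon$-equilibrium.

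## 3 Equilibrium Existence and Approximation

In this section, we give upper bounds valid for all the pairs $(\eta,\alpha)$ above. Let $\gamma\in(0,1]$ be the least distance between two of the payoff gradients.

**Lemma 1.** The map $\Lambda$ is $O(K^2/\gamma)$-Lipschitz on $[0,3]^K$ in the maximum norm. For $\varepsilon\le1/2$, every $\varepsilon$-equilibrium satisfies $|\Lambda_k(\Phi)|\le55K^2\varepsilon/\gamma$ for all $k$.

**Proposition 1 (Existence).** An exact equilibrium exists. Finding an $\varepsilon$-equilibrium, with $\varepsilon>0$ given in binary, is in PPAD.

Because the menu is monotone, only $O(1/\varepsilon)$ of its grades differ appreciably. This gives an efficient algorithm at any constant accuracy.

**Theorem 1 (Approximation Scheme).** For $0<\varepsilon\le1/2$, an $\varepsilon$-equilibrium and its profile can be computed in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length.

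## 4 Construction of the Hard Market

In this section, we fix $(\eta,\alpha)\ne(1,0)$ and convert a circuit into a menu. We first order the circuit, then choose values and costs, and finally set prices.

### 4.1 Circuit Model

A circuit is a set of gates on a set of nodes, with cycles allowed. Each node is the output of exactly one gate and an input of exactly one gate. A *solution* assigns $0$, $1$, or $\bot$ to each node, subject to the following rules. The values $0$ and $1$ are called pure.

- NOT: a pure input gives the opposite output.
- NOR: two inputs $0$ give output $1$, and any input $1$ gives output $0$.
- PURIFY: at least one of the two outputs is pure, and a pure input is copied to both.

Finding a solution is PPAD-complete [8, Thm. 2.1 and Cor. 2.3]. We also use the gate SPLIT: at least one of its two outputs is pure, and a pure input is *negated* on both.

**Proposition 2 (Layout).** Finding a solution remains PPAD-hard for circuits of NOT, NOR, and SPLIT gates on nodes $1,\dots,n$, whose gates are given colors $1,\dots,C$, with $C=O(\log n)$, as follows. Of any two gates of the same color, one has all its inputs smaller than the other's inputs, and all its outputs larger than the other's outputs.

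Fix such a circuit. We may assume that $n$ is large. The estimates $O(\cdot)$ and $o(\cdot)$ below refer to $n\to\infty$, and are uniform over circuits, grades, and equilibria.

### 4.2 Quality Menu

Set
$$P=2n+1,\qquad L=64\lceil\log_2n\rceil,\qquad T=4C+L+1,\qquad K=TP,\qquad w=\frac1{2K}.$$
The grades form blocks $0,\dots,T-1$, each of length $P$. A grade $tP+2i$ with $1\le i\le n$ is a *track grade*, reserved for node $i$. The other grades are *buffers*. Both neighbors of a track grade are buffers.

Put $v_k=\frac12+(k-1)w$ and $\eta_k=\eta(1-\alpha v_k)$, so that $3\eta/4\le\eta_k\le\eta_1<1$. Our small parameters are
$$\kappa=(1-\eta_1)w,\qquad \mu=\kappa w^2/10,\qquad \nu=4^{-T}\mu^6.$$
Since $K=O(n\log n)$, we have $\mu\ge n^{-4}$ for large $n$. We will often use
$$\frac{\mu}{\kappa w}=\frac w{10},\qquad (2/3)^L\le n^{-36}\le\mu^9.\tag{3}$$

Define increments by
$$d_2=\dots=d_{P+1}=d,\qquad d_1=\frac{\eta_2+\dots+\eta_{P+1}}{1-\eta_1}\,d,\qquad d_k=\frac{d_{k-P}}{\eta_k}\quad(k\ge P+2),$$
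where $d$ is chosen so that $\sum_{k=1}^Kd_k=1$. Let
$$F_k=\sum_{l\le k}d_l,\qquad g_k=\sum_{l\le k}v_ld_l,\qquad f_k=F_k-\alpha g_k.$$
We take $s=0$ and
$$p_k=\eta f_k/2\quad(k\le P),\qquad p_{j+P}=g_j-b_jF_j\quad(1\le j\le K-P).$$
The *discounts* $b_j\in[0,\mu^2]$ are chosen in Section 4.5. They vanish on buffers and for $j>K-P$.

**Lemma 2.** This is a valid menu, and $g_k$ is convex as a function of $f_k$. Moreover,
$$\eta f_{j+P}=F_j,\qquad d_k\ge\kappa F_k,\qquad F_k/2\le g_k\le v_kF_k,\qquad d_2\le\dots\le d_K,\tag{4}$$
and $F_1$, $\gamma$, and $\nu$ are at least $n^{-O(1)}$.

### 4.3 Users' Best Responses

Use the area-preserving coordinates $(v,z)$ with $z=c+\alpha v$, and write $u=v/z$. The top side of $\Theta_\alpha$ is then $z=1$. With $F_0=g_0=0$, define
$$V(u)=\max_{0\le k\le K}(F_ku-g_k),\qquad D_k(u)=V(u)-(F_ku-g_k)\ge0.$$
Lines $k-1$ and $k$ cross at $v_k$. Thus $D_k$ vanishes on $J_k=[v_k,v_{k+1}]$ for $1\le k<K$, and $D_K$ vanishes on $J_K=[v_K,\infty)$. The wedge
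$$\Delta_k=\{0<z\le1,\ v_k\le u\le v_{k+1}\}$$
lies in the type domain and has area $w/2$.

Write $y_k=\Phi_k/F_k$. Subtracting $zV(u)$ from every payoff gives the *reduced payoffs*
$$\begin{aligned}
\text{sensor }j:&\quad y_jF_j-zD_j(u),\\
\text{requester }j+P:&\quad b_jF_j-g_j(1-z)-zD_j(u),\\
\text{alien}:&\quad -zD_0(u).
\end{aligned}\tag{5}$$
The best reduced payoff is always nonnegative. Requesters $k\le P$ can be ignored: their payoff $\eta f_k(v-\frac12)$ is below the alien's when $v<\frac12$, and below that of sensor $1$ when $v>\frac12$.

Let $e_j$ be the distance from $v$ to the interval $zJ_j$. By (4), $D_j$ grows with slope at least $\kappa F_j$ away from $J_j$. Hence
$$zD_j(u)\ge\kappa F_je_j.\tag{6}$$
In particular,
$$D_k(u)\ge\kappa wF_k\qquad\text{for }u\in J_j,\ |k-j|\ge2.\tag{7}$$
By (6), sensor $j$ has negative reduced payoff where $e_j>y_j/\kappa$, and so does requester $j+P$ where $e_j>b_j/\kappa$. Comparing these two strategies, we also see that the users choosing requester $j+P$ satisfy
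$$e_j\le b_j/\kappa,\qquad 1-z\le h_j:=\frac{F_j}{g_j}(b_j-y_j)_+\le2b_j.\tag{8}$$

Intuitively, the revenue of grade $j+P$ comes from a strip at the top of $\Delta_j$, and this strip shrinks as $y_j$ grows. With $\bar v_j$ the midpoint of $J_j$, the gain of this link will turn out to be
$$\Gamma_j=2\,\frac{f_{j+P}}{F_{j+P}}\Big(\eta+(1-\eta)\frac{F_j\bar v_j}{g_j}\Big)\in[3/2,\,4].\tag{9}$$
The range follows from $f_k/F_k\in[3/4,1]$ and $F_j\bar v_j/g_j\in[1,2]$.

### 4.4 Readers and Writers

Suppose that node $i$ is an output of a gate $G$ of color $q$, and an input of a gate $G'$ of color $q'$. Give it the grades
$$R_i=\big(2(C-q)+1\big)P+2i,\qquad W_i=(2C+L+2q')P+2i.$$
We call $R_i$ a *reader of $G$* and $W_i$ a *writer of $G'$*. Order the gates by color, and within a color by their inputs. By Proposition 2, writers increase along this order and readers decrease.

We now assign a baseline benefit $\Phi_k^0>0$ to each writer $k$. Let $r_k(u)=\Phi_k^0/D_k(u)$. For each two consecutive writers $k<k'$, we require $r_k=r_{k'}$ at a *cut point*, chosen as follows.

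- If both belong to one NOR gate, with reader $j$, the cut point is the midpoint of $J_j$.
- Otherwise, it is the midpoint of $J_{j-1}$, where $j$ is the lowest reader of the gate of $k$.

These equations fix the baselines up to scale. Put $y_k^0=\Phi_k^0/F_k$, scale so that $\max_ky_k^0=\mu^2$, and let $\rho^0=\max_kr_k$. Both maxima are over writers.

By (5), writers at their baselines beat a sensor with zero benefit on the tip $z<\rho^0(u)$ of its wedge. The next proposition shows that each reader loses its tip to the writers of its own gate.

**Proposition 3 (Wiring).** Let $j$ be a reader of a gate $G$.

1. On $J_j$, every writer $k$ of another gate has $r_k\le e^{-5\mu}\rho^0$. If $G$ is a NOR gate, then one of its writers attains $\rho^0$ on the left half of $J_j$, and the other on the right half.
2. On $J_j$, we have $\mu^2\le\rho^0\le\mu^2/(\kappa w)$, and $\rho^0$ varies by a factor of at most $e^{1/P}$.
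3. Every writer $k$ has $\kappa w\mu^2\le y_k^0\le\mu^2$.

### 4.5 Pricing Scheme

The *chain* of node $i$ consists of the grades $k_t=R_i+tP$ for $-1\le t\le m$, where $k_m=W_i$. Here $m=L+2q+2q'-1$ is odd, and $L<m<T$.

Let $\theta_i=0.7$ if $i$ is the second output of a SPLIT gate, and $\theta_i=0.3$ otherwise. Omitting the index $i$, define
$$A=\frac1w\int_{J_{k_0}}(\rho^0)^2\,du,\qquad a_m=\mu y^0_{k_m},\qquad a_t=\frac{a_{t+1}}{\Gamma_{k_t}}\quad(0\le t<m),\qquad \sigma=\frac{5a_0}{\mu A}.$$
The discounts along the chain are
$$\begin{aligned}
b_{k_{-1}}&=(1-A)\sigma/\Gamma_{k_{-1}},& b_{k_0}&=\sigma+10\theta_ia_0,\\
b_{k_t}&=a_t\quad(1\le t\le m-2),\qquad& b_{k_{m-1}}&=(1+1/\mu)\,a_{m-1}.
\end{aligned}\tag{10}$$
All other discounts are zero. Proposition 3, (3), and (9) give
$$\mu^4\le A\le\mu^2,\qquad \nu/\mu^2\le a_0\le\mu^{12},\qquad a_0\le a_t\le\mu^3,\qquad a_0\le\sigma\le\mu^6.\tag{11}$$
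Thus all discounts lie in $[0,\mu^2]$, as required. For the last one, note that $b_{k_{m-1}}=(1+\mu)y^0_{k_m}/\Gamma_{k_{m-1}}$.

The number $A$ is rational, because its integrand is the inverse square of an affine function on each half of $J_{k_0}$. All the quantities have polynomial bit length, and the menu can be computed in polynomial time.

## 5 Equilibrium Analysis of the Hard Market

In this section, we show that every sufficiently accurate equilibrium solves the circuit. Fix any $\Phi\ge0$ with
$$|\Lambda_k(\Phi)|\le\nu wF_1/4\qquad\text{for all }k,\tag{12}$$
and write $N_k=N_k(\Phi)$ and $B_k=B_k(\Phi)$.

### 5.1 Equilibrium Market Shares

We first exclude equilibria far from the wedge picture.

**Proposition 4.** Every grade has $y_k\le13\mu^2$ and $N_k\ge w/4$. If $k\le P$ or $b_{k-P}=0$, then $y_k\le\nu$.

In particular, every buffer has $y_k\le\nu$, and no grade is left without sensors. For a track grade $j$ and $u\in J_j$, let
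$$\rho_j(u)=\max_{|k-j|\ge2}\frac{(\Phi_k-\Phi_j)_+}{D_k(u)}.$$
By (7) and Proposition 4, $\rho_j\le13\mu^2/(\kappa w)=O(\mu w)$.

**Proposition 5.** Every track grade $j$ satisfies
$$N_j=\frac w2\left(1-\frac1w\int_{J_j}\rho_j^2\,du+O\Big(\frac{y_j+b_j+\nu}{\kappa w}\Big)\right).\tag{13}$$
If $j+P\le K$, then also
$$B_{j+P}=\frac w2F_{j+P}\,\Gamma_j(b_j-y_j)_+\left(1+O\Big(\frac{b_j+\nu}{\kappa w}\Big)\right).\tag{14}$$

Substituting into (12) gives, for consecutive grades on a track,
$$y_{j+P}=\Gamma_j(b_j-y_j)_+\big(1+O(\mu w)\big)+O(\nu).\tag{15}$$

### 5.2 Average Sharing Benefits as Signals

Define the *signal* $\xi_i$ of node $i$ by $\Phi_{W_i}=\Phi^0_{W_i}(1+\mu\xi_i)$. Iterating (15) shows that each chain is an amplifier with bounded output.

**Proposition 6.** Every grade $k$ that is not a writer has $y_k\le2\mu^3$. On the chain of node $i$,
$$\xi_i=\min\{y_{k_1}/a_1,\ 1\}+o(1).$$

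It remains to find the amplifier's input. A reader has nearly constant revenue. When the benefit of a writer of its gate rises, the reader loses more of its tip, so each remaining sensor earns more. This small change drives the chain.

**Proposition 7.** Let node $i$ be an output of a gate $G$. Then
$$\xi_i=\min\{10(\theta_i-X_i)_+,\ 1\}+o(1)\tag{16}$$
for a number $X_i$ with the following properties. If $G$ has one input, with signal $\xi$, then $X_i=\xi+o(1)$. If $G$ has two inputs, with signals $\xi$ and $\xi'$, then
$$\frac{\xi+\xi'}2-o(1)\le X_i\le\max\{\xi,\xi'\}+o(1).$$

### 5.3 Complexity of the Game Equilibrium

Rounding the signals now satisfies every gate, which yields our main result.

**Theorem 2 (PPAD-Completeness).** Fix rationals $\eta\in(0,1]$ and $\alpha\in[0,1/4]$ with $(\eta,\alpha)\ne(1,0)$. There is a constant $a=a(\eta,\alpha)$ such that finding a $K^{-a}$-equilibrium of the matching-quality CSRS game, with types uniform on $\Theta_\alpha$, is PPAD-complete. This holds even when $s=0$ and $g_k$ is convex as a function of $f_k$.

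The best response iteration of [1] seeks a vector for which $\sum_k|\Phi_k-B_k/N_k|$ is small. If this sum is at most $\varepsilon$, then $\Phi$ is an $\varepsilon$-equilibrium. So in the cases of Theorem 2, no efficiently computable initialization and damping rule always brings the sum below $K^{-a}$ in polynomial time, unless PPAD ⊆ FP.

## 6 Conclusion

A monotone quality menu is enough to make a uniform population solve an arbitrary PPAD problem, provided that there is some revenue sharing or some tilt in the type domain. In these markets, constant accuracy is tractable and inverse-polynomial accuracy is PPAD-complete.

Two questions remain. The first is the case $(\eta,\alpha)=(1,0)$. There, the identity $\eta f_k=F_j$ forces $k=j$, so our link between different grades disappears. The second is cross-quality sharing [1, Sec. 5], in which a payment reaches all higher grades and the chains are no longer isolated.

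## Appendix A: Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Two payoffs differ by at most $\delta$ only on a strip of width at most $2\delta/\gamma$. This strip meets the unit square in area at most $3\delta/\gamma$. There are at most $3K^2$ pairs, so the strips have total area at most $9K^2\delta/\gamma$.

Changing each coordinate of $\Phi$ by at most $\delta/2$ changes best responses only in these strips. Payments have absolute value at most $2$. The Lipschitz bound follows.

Now let $\Phi$ be an $\varepsilon$-equilibrium with profile $x$. If some $\Phi_k>4$, every strategy used has payoff above $2$. All users are then sensors with benefit above $1$, and the sum in (2) exceeds $7/8$, a contradiction. Hence $\Phi\in[0,4]^K$. The profile $x$ agrees with the best response outside the strips for $\delta=\varepsilon$, so
$$|\Lambda_k(\Phi)|\le\varepsilon+(4+2)\cdot9K^2\varepsilon/\gamma\le55K^2\varepsilon/\gamma.\qquad∎$$

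*Proposition 1.* A best-responding requester has nonnegative payoff, so her payment lies in $[0,f_kv-s]$. Thus $0\le B_k(\Phi)\le1$. If $\Phi_k>2$, nobody requests. Therefore
$$\Psi_k(\Phi)=\Phi_k-\Lambda_k(\Phi)=\Phi_k(1-N_k)+B_k$$
maps $[0,3]^K$ into itself, and Brouwer's theorem gives a zero of $\Lambda$.

Consider self-maps of cubes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point moved by at most a given $\delta>0$ is in PPAD [11]. The map $\Psi$ qualifies by Lemma 1, since evaluating it requires only integrating affine functions over polygons. Take $\delta=\varepsilon/K$. ∎

## Appendix B: Proof of Theorem 1

Let $\delta=1/\lceil7/\varepsilon\rceil$. Group the grades by $(\lfloor f_k/\delta\rfloor,\lfloor g_k/\delta\rfloor,\lfloor p_k/\delta\rfloor)$. By monotonicity, there are at most $3/\delta+1$ groups. Retain one grade from each group, and set $\Phi_k=0$ for the others. Cut $\Theta_\alpha$ into cells by a square grid of side $\delta$.

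Enumerate all vectors of retained benefits in $\{0,\delta,\dots,3\}$. For each vector, allow a retained strategy (including the alien) in a cell if it is within $\varepsilon$ of optimal, in the full game, at every vertex of the cell. Regret is convex in the type, so the strategy is then within $\varepsilon$ throughout the cell.

Let all users of a cell play one common mixture of its allowed strategies. The quantities $N_k$ and $B_k$ are linear in these mixtures, so (2) is a linear feasibility problem. Any solution gives an $\varepsilon$-equilibrium.

To see that one of these problems is feasible, take an exact equilibrium of the retained menu. Its regret in the full game is at most $2\delta$. Rounding its benefits down to the grid adds at most $\delta$. Averaging its profile within each cell adds at most $4\delta$, for a total of $7\delta\le\varepsilon$.

The averaging preserves each $N_k$, and changes the $B_k$ by at most $\delta$ in total. The rounding contributes at most another $\delta$ to (2), so (2) holds. Finally, the number of vectors enumerated is at most $(3/\delta+1)^{3/\delta+1}$. ∎

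## Appendix C: Proof of Proposition 2

Replace each PURIFY gate by a NOT gate followed by a SPLIT gate. Fix an order of the gates. Let the list $\mathcal L_*$ contain their inputs in this order, and let $\mathcal L_0$ contain their outputs in the reverse order. Each list contains every node once.

Label each node by its position in $\mathcal L_*$, using the least sufficient even number $M$ of bits. Obtain $\mathcal L_\ell$ from $\mathcal L_{\ell-1}$ by a stable sort on the $\ell$-th least significant bit. This is radix sort, so $\mathcal L_M=\mathcal L_*$.

Replace each node $i$ by a path $i_0\to\dots\to i_M$ of NOT gates. The original gates output to layer $0$ and take their inputs from layer $M$. A pure value at $i_0$ reappears at $i_M$. Hence layer $0$ of any solution solves the original circuit.

Number the new nodes layer by layer. Within layer $\ell$, follow $\mathcal L_\ell$ if $\ell$ is even, and its reverse if $\ell$ is odd. Give all the original gates one color. This color has the required property by the choice of $\mathcal L_0$ and $\mathcal L_*$.

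Color the gate $i_{\ell-1}\to i_\ell$ by the pair consisting of $\ell$ and the $\ell$-th bit of the label of $i$. Nodes with equal $\ell$-th bits have the same order in $\mathcal L_{\ell-1}$ and $\mathcal L_\ell$, and exactly one of these two layers is reversed. So these colors also have the property. There are $2M+1=O(\log n)$ colors in all. ∎

## Appendix D: Proofs of Lemma 2 and Proposition 3

*Lemma 2.* We have $\eta f_k=\sum_{l\le k}\eta_ld_l$. The choice of $d_1$ gives $\eta f_{P+1}=d_1=F_1$, and the recursion then gives $\eta f_{j+P}=F_j$.

Since $\eta_k<1$ is nonincreasing in $k$, induction gives $d_2\le\dots\le d_K$. For $k\ge2$, it follows that
$$F_k\le\Big(\frac P{1-\eta_1}+K\Big)d_k\le d_k/\kappa.$$
The case $k=1$ is trivial. The bounds on $g_k$ hold because $\frac12\le v_l\le v_k$ for $l\le k$.

The sequences $f$ and $g$ increase and lie in $(0,1]$. The ratio $(g_k-g_{k-1})/(f_k-f_{k-1})=v_k/(1-\alpha v_k)$ also increases, which is the claimed convexity. Grade $1$ is a buffer, so $p_P<F_1/2=p_{P+1}$. For $j\ge2$,
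$$p_{j+P}-p_{j+P-1}\ge v_jd_j-b_jF_j\ge(\kappa/2-\mu^2)F_j>0.$$
Thus the prices increase and lie in $(0,1]$.

Finally, $\kappa\le d_K\le(4/(3\eta))^Td$ and $d_1\ge(3\eta/4)d$, so $F_1\ge\kappa(3\eta/4)^{T+1}$. The gradients in (1) are separated by $\gamma\ge\eta\kappa F_1/2$. Since $T=O(\log n)$, the last claim follows. ∎

*Proposition 3.* Let $j\le2CP$, a range that includes all readers and the intervals of all cut points. For a writer $k$ and $u\in J_j$,
$$D_k(u)=(F_k-F_j)(\chi_k-u),\qquad \chi_k=\frac{\sum_{l=j+1}^kd_lv_l}{F_k-F_j}\le v_k.$$
Let $k<k'$ be writers. Then $\chi_{k'}-\chi_k\ge wd_{k'}/F_{k'}\ge\kappa w$. So, in the interior of $J_j$,
$$\frac d{du}\log\frac{r_k}{r_{k'}}=\frac1{\chi_k-u}-\frac1{\chi_{k'}-u}\ge\kappa w.$$
For consecutive writers, $r_k$ therefore exceeds $r_{k'}$ exactly to the right of their cut point. At distance at least $w/2$ from that point, the larger exceeds the smaller by a factor of at least $e^{\kappa w^2/2}=e^{5\mu}$.

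The cut points decrease as the writers increase. Now let $j$ be a reader of $G$. All cut points preceding the first writer of $G$ lie at least $w/2$ to the right of $J_j$. All those following its last writer lie at least $w/2$ to the left. Comparing consecutive writers proves the first assertion of part 1. The second follows from the choice of the cut point within a NOR gate.

For part 2, use $\kappa wF_k\le D_k\le F_k$ and $\max_ky_k^0=\mu^2$ to obtain the two bounds on $\rho^0$. The weights $d_l$ are nondecreasing, so $\chi_k\ge(v_{j+1}+v_k)/2$. Hence $\chi_k-u\ge(k-j-1)w/2\ge Pw$, and each $\log r_k$ varies by at most $1/P$ on $J_j$.

By part 1, each writer $k$ attains $\rho^0$ somewhere in a reader's interval. At that point, $\mu^2\le r_k\le y_k^0/(\kappa w)$. This proves part 3. ∎

## Appendix E: Proofs of Propositions 4 and 5

*Proposition 4.* A best-responding requester of grade $k$ pays at most $F_k$. By (8),
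$$B_k\le F_k\cdot2\mu^2(w+2\mu^2/\kappa)\le3\mu^2wF_k.$$
Also, $B_k=0$ if $k\le P$ or $b_{k-P}=0$.

Let the *core* of $\Delta_k$ consist of its points with $1-z>2\mu^2$ whose horizontal distance from both sides exceeds $13\mu^2/\kappa$. Its area is at least $w/2-26\mu^2/\kappa-2\mu^2w\ge w/4$.

Call a grade $l$ *large* if $y_l>13\mu^2$. By (5) and (6), the following strategies have negative reduced payoff on the core of $\Delta_k$: the alien, all requesters above grade $P$, and all sensors $l\ne k$ that are not large. Sensor $k$ has reduced payoff $\Phi_k\ge0$ there.

Suppose that large grades exist, and let $k$ maximize $\Phi_k$ among them. Every other large grade $l$ has reduced payoff $\Phi_l-zD_l<\Phi_k$ on the core of $\Delta_k$. Hence $N_k\ge w/4$, and (12) gives $y_k\le12\mu^2+\nu\le13\mu^2$, a contradiction.

So no grade is large, and each sensor wins on its whole core. If $B_k=0$, then (12) gives $y_k\le\nu$. ∎

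*Proposition 5.* By (8), nobody requests at $z<1/2$. On $\Delta_j\cap\{z\ge1/2\}$, every $l$ with $|l-j|\ge2$ has $e_l\ge w/2>13\mu^2/\kappa$. Sensor $l$ and requester $l+P$ thus have negative reduced payoffs there. The buffers $l=j\pm1$ have $b_l=0$ and $y_l\le\nu$.

To prove (13), note that sensor $j$ wins area at most $2y_j/\kappa$ outside $\Delta_j$. Inside $\Delta_j$, it loses at most $2\nu/\kappa$ to sensors $j\pm1$, and at most $2b_j$ to requester $j+P$. It loses no area to other requesters or to the alien. Some sensor $l$ with $|l-j|\ge2$ beats it exactly where $z<\rho_j(u)$. The area element is $z\,dz\,du$, so this set has area $\frac12\int_{J_j}\rho_j^2\,du$. This gives (13).

To prove (14), put $k=j+P$. The claim is immediate if $h_j=0$. Otherwise, fix $z\in(1-h_j,1]$. At points of $\Delta_j$ farther than $\nu/\kappa$ from both sides, requester $k$ strictly beats sensor $j$, and all other reduced payoffs are nonpositive. Together with (8), this shows that the requesters of grade $k$ at height $z$ form an interval whose endpoints are within $O((b_j+\nu)/\kappa)$ of $v_j$ and $v_{j+1}$.

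Each of them pays $\big((1-\eta)f_kv+g_j\big)(1+O(b_j))$. The affine factor is at most twice its value at $\bar v_j$. The payments at height $z$ therefore integrate to
$$w\big((1-\eta)f_k\bar v_j+g_j\big)\left(1+O\Big(\frac{b_j+\nu}{\kappa w}\Big)\right).$$
Multiplying by $h_j$ and using $F_j=\eta f_k$ gives (14). ∎

## Appendix F: Proofs of Propositions 6 and 7

*Proposition 6.* On a chain, put $\zeta_t=y_{k_t}/a_t\ge0$. By (10), (11), and (15),
$$\zeta_{t+1}=(1-\zeta_t)_++O(\mu w)\qquad(1\le t\le m-2).$$
The map $\zeta\mapsto(1-\zeta)_+$ is $1$-Lipschitz and equals its own third iterate on $[0,\infty)$. Since $m-2$ is odd,
$$\zeta_{m-1}=(1-\zeta_1)_++O(T\mu w).$$
The last link gives
$$\zeta_m=(1/\mu+1-\zeta_{m-1})\big(1+O(\mu w)\big)+O(\mu^2).$$
Therefore
$$\xi_i=\zeta_m-1/\mu=1-\zeta_{m-1}+O(w)=\min\{\zeta_1,1\}+o(1).$$

The same recursion gives $y_{k_t}\le2a_t\le2\mu^3$ for $2\le t<m$. By (15), both $y_{k_0}$ and $y_{k_1}$ are $O(\sigma)=O(\mu^6)$. Every grade that is not one of $k_0,\dots,k_m$ on some chain has $y_k\le\nu$, by Proposition 4. ∎

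*Proposition 7.* Let $j=k_0$ be the reader of node $i$, and define $X=X_i$ by
$$\frac1w\int_{J_j}\rho_j^2\,du=A(1+2\mu X).$$
By Proposition 6, all signals lie in $[-o(1),1+o(1)]$.

*Upper bound on $X$.* On $J_j$, a grade $k$ that is not a writer and has $|k-j|\ge2$ satisfies
$$\Phi_k/D_k\le2\mu^3/(\kappa w)\le\mu^2\le\rho^0.$$
A writer of another gate satisfies $\Phi_k/D_k\le(1+2\mu)e^{-5\mu}\rho^0\le\rho^0$. Thus $\rho_j\le(1+\mu\xi^+)\rho^0$, where $\xi^+$ is the maximum of zero and the input signals of $G$. It follows that $X\le\xi^++o(1)$.

*Lower bound on $X$.* Let $k$ be a writer of $G$, with signal $\xi$. Since $F_j\le F_k$ and $y_j=O(\sigma)$,
$$\Phi_j/D_k=O\big(\sigma/(\kappa w)\big)=O(\mu^5)=o(\mu\rho^0).$$
Wherever $k$ attains $\rho^0$, we therefore have $\rho_j\ge\big(1+\mu(\xi-o(1))\big)\rho^0$. If $G$ has one input, this holds on all of $J_j$. If $G$ is a NOR gate, each writer covers one half of $J_j$. By Proposition 3, each half carries a fraction $\frac12+o(1)$ of $\int_{J_j}(\rho^0)^2\,du$. Squaring and integrating gives the stated lower bounds. In particular, $X=O(1)$.

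*The reader's benefit.* We have $y_{k_{-1}}\le\nu$. Also, $b_{k_{-1}}$, $b_j$, $y_j$, and $\nu$ are all $O(\sigma)$. Combine (12) with (13) at $j$ and (14) at $k_{-1}$:
$$y_j=\frac{(1-A)\sigma}{1-A-2\mu AX}+O\Big(\frac{\sigma^2}{\kappa w}+\nu\Big).$$
By (11), $\nu=o(a_0)$, and
$$\frac{\sigma^2}{\kappa w}=\frac{5a_0}{\mu A}\cdot\frac{\sigma}{\kappa w}\le\frac{5a_0\mu}{\kappa w}=o(a_0).$$
Since $A=o(1)$ and $2\mu A\sigma=10a_0$, we obtain $y_j=\sigma+10a_0(X+o(1))$. Now (10) and (15) give
$$y_{k_1}/a_1=10(\theta_i-X)_++o(1).$$
Proposition 6 yields (16). ∎

## Appendix G: Proof of Theorem 2

Membership in PPAD is Proposition 1. For hardness, build the market of Section 4. By Lemma 2 and $K\ge n$, there is an integer $a=a(\eta,\alpha)$ with
$$K^{-a}\le\frac{\gamma\nu wF_1}{220K^2}.$$
By Lemma 1, every $K^{-a}$-equilibrium satisfies (12).

Assign node $i$ the value $0$ if $\xi_i\le0.1$, the value $1$ if $\xi_i\ge0.9$, and $\bot$ otherwise. For large $n$, (16) shows that node $i$ receives $1$ if $X_i\le\theta_i-0.1$, and receives $0$ if $X_i\ge\theta_i$. We check the gates.

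- *NOT and NOR.* Here $\theta_i=0.3$. If all inputs are $0$, then $X_i\le0.1+o(1)$, and the output is $1$. If some input is $1$, then $X_i\ge0.45-o(1)$, and the output is $0$.
- *SPLIT.* The thresholds are $0.3$ and $0.7$. An input $0$ makes both outputs $1$, and an input $1$ makes both $0$. For an arbitrary input signal $\xi$, the first output is $0$ if $\xi\ge1/2$, and the second is $1$ if $\xi\le1/2$.

The assignment solves the circuit and can be computed from $\Phi$ in polynomial time. Proposition 2 completes the proof. ∎
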